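# Estimation up to signed permutations in latent factor regression with clusterable features

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent factor regression with pure variables, the coefficient $\beta\in\mathbb R^K$ is identified only up to the order and signs of its entries. The known upper bounds measure the error modulo this ambiguity, but the known lower bound does not. We ask how accurately the identified object, the unordered list of effect sizes, can be estimated from $n$ Gaussian observations.

When $K$ is at most a small multiple of $n$, we find the local minimax rate at every $\beta$. It is the familiar rate with $K$ replaced by an effective number of factors, in which $N$ coefficients of nearly equal size count as $N/\log N$. A single estimator attains this rate at all $\beta$ and comes with a confidence ball of matching radius. For bounded $\beta$, it follows that the rate $\sqrt{K/n}$ is minimax if and only if $K\lesssim n^{1/3}$.

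When $K$ exceeds $n$, we find the exact limit of the minimax error. If $K=n(\log n)^a$ and $1/a$ is not an integer, the limit over $\|\beta\|_2\le R$ is $R/T_{\lfloor 1/a\rfloor}\big(\frac{\kappa+1}{\kappa-1}\big)$. Here $T_d$ is the Chebyshev polynomial and $\kappa$ bounds the condition number of the factor covariance matrix.

## 1 Introduction

Latent factor regression links a response $Y\in\mathbb R$ and features $X\in\mathbb R^p$ through an unobserved vector $Z\in\mathbb R^K$:
$$Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W. \tag{1}$$
Here $Z$, $W$ and $\varepsilon$ are independent and centered, with covariances $\Sigma_Z$, $\Gamma$ and $\sigma^2$. All parameters are unknown, and we observe $n$ independent copies of $(X,Y)$. Bing, Bunea and Wegkamp (2022), hereafter BBW, study the version of (1) called Essential Regression. In it, each factor has at least $m\ge2$ pure variables, that is, features that load on that factor alone.

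### 1.1 The loss for an identified coefficient

The model identifies $\beta$ up to the group $\mathcal H_K$ of signed permutation matrices. The corresponding loss is
$$\mathcal L(b,\beta)=\min_{P\in\mathcal H_K}\|b-P\beta\|_2 ,$$
which is the distance between the sorted absolute values of $b$ and $\beta$. It controls every $\mathcal H_K$-invariant Lipschitz function of $\beta$, such as the distance from $\beta$ to the $s$-sparse vectors.

Theorem 3 of BBW bounds $\mathcal L$ by a multiple of $(1\vee\|\beta\|_2/\sqrt m)\sqrt{K\log(p\vee n)/n}$. Its benchmark is their Theorem 2, a lower bound of order $(1\vee R/\sqrt m)\sqrt{K/n}$ over $\|\beta\|_2\le R$.

That lower bound concerns the labelled loss $\|\hat\beta-\beta\|_2$ with $A$ fixed. Its proof uses exponentially many vectors proportional to $(1,\eta a)$ with $a\in\{0,1\}^{K-1}$, and these fall into at most $K+1$ orbits of $\mathcal H_K$. It is the right benchmark for attaching a coefficient to each cluster of features, but it does not apply to $\mathcal L$. This paper supplies the benchmark for $\mathcal L$.

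### 1.2 Our contributions

**The optimal rate at every $\beta$.** Let $v(\beta)=(1\vee\|\beta\|_2/\sqrt m)/\sqrt n$ be the noise level of one coefficient. Define
$$\phi(t)=\frac{t}{\log(e+t)},\qquad K_v(\beta)=\sum_{j\ge0}\phi\big(\#\{k: jv\le|\beta_k|<(j+1)v\}\big),$$
$$\psi(\beta)=v(\beta)\sqrt{K_{v(\beta)}(\beta)}. \tag{2}$$
The effective number of factors $K_v(\beta)$ lies between $K/\log(e+K)$ and $K$. Theorems 1 and 2 show that $\psi(\beta)$ is the local minimax rate at each $\beta$, and that it can be both attained and estimated adaptively. Corollary 3 derives the global rate, with no logarithmic gap.

**The exact limit with more factors than observations.** Theorem 4 shows that when $(K/n)^d\ll\log n\ll(K/n)^{d+1}$, the minimax error converges to the worst-case error of $d$ steps of the Chebyshev iteration for the population normal equations. Table 1 collects the global results.

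| Number of factors | Labelled lower bound (BBW) | Minimax error under $\mathcal L$ |
|---|---|---|
| $K\le n^{1/3}$ | $\sqrt{K/n}$ | $\asymp\sqrt{K/n}$ |
| $n^{1/3}\le K\le c_1n$ | $\sqrt{K/n}$ | $\asymp\sqrt{K/\{n\log(e+K^3/n)\}}$ |
| $c_1n\le K\le n(\log n)^{o(1)}$ | constant | $\to0$ |
| $K=n(\log n)^a$, $1/a\notin\mathbb N$ | constant | $\to R/T_{\lfloor1/a\rfloor}\big(\frac{\kappa+1}{\kappa-1}\big)$ |

*Table 1: Existing and new results over $\|\beta\|_2\le R$, for fixed $R\ge1$.*

**Relation to existing literature.** Logarithmic rates in Gaussian deconvolution go back to Carroll and Hall (1988). Dedecker and Michel (2013) obtain them in Wasserstein distance under moment conditions. Rigollet and Weed (2019) recover a bounded vector from unordered noisy copies of its entries. These are worst-case results for independent noise with a known law. Here the noise is correlated, its variances are unknown, and the rate adapts to the configuration of $\beta$. We are not aware of a local rate like (2) even in the Gaussian sequence model.

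For sorted discrete distributions, a logarithmic gain in sample size is due to Valiant and Valiant (2011). Our localization by an independent pilot follows Han, Jiao and Weissman (2018).

In regression with an observed design, Mukherjee, Sen and Sen (2023) and Fan, Guan, Shen and Wu (2023) estimate the prior of i.i.d. coefficients. Fan, Shen, Wang and Wu (2026) do so from a sublinear sample and give a matching lower bound. Our $\beta$ is deterministic and may be aligned with $\Sigma_Z$, and this alignment produces the limit in Theorem 4. Kong and Valiant (2018) use polynomial approximation of an inverse covariance matrix to estimate the explained variance, for which the relevant dimensions are powers of $n$.

We borrow four further tools:

- imaginary noise, from Stefanski (1989);
- moment matching, from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011);
- the extremal spectral measure of Greenbaum (1979);
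- integration by parts with posterior replicas, as in El Alaoui, Krzakala and Jordan (2020).

### 1.3 Organization of the paper

Section 2 states the assumptions, Section 3 constructs the estimators, and Section 4 gives the guarantees. The proofs are in Appendices A–D.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L_r}$ for the $L_r$ norm, $W_2$ for the quadratic Wasserstein distance and TV for total variation. Unless stated otherwise, $c$ and $C$ depend only on the constants of Section 2.

The statement $\xi_n=O_p(a_n)$ means that for each $\alpha>0$ there are $C_\alpha$ and $n_\alpha$ with $\mathbb P(\|\xi_n\|>C_\alpha a_n)\le\alpha$ for $n\ge n_\alpha$, uniformly over the parameters considered. Auxiliary symbols are local to the proof in which they appear.

## 2 Modeling assumptions

Fix constants $0<\nu<C_{\min}<C_{\max}$ and $\bar\sigma,\tau>0$, and put $\kappa=C_{\max}/C_{\min}$. Throughout, $n$ is large, $m\ge2$, $p\ge Km$ and $\log p\le c_1n$, where $c_1$ is a sufficiently small constant.

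**Assumption 1.** Each row of $A$ has $\ell_1$ norm at most one. Each set $I_k=\{j:A_{j\cdot}=\pm e_k\}$ has at least $m$ elements. For $a\ne b$, $[\Sigma_Z]_{aa}\wedge[\Sigma_Z]_{bb}-|[\Sigma_Z]_{ab}|>\nu$.

**Assumption 2.** The vector $(Z,W,\varepsilon)$ is Gaussian, the spectrum of $\Sigma_Z$ lies in $[C_{\min},C_{\max}]$, $\Gamma\preceq\tau^2I$ is diagonal, and $0<\sigma\le\bar\sigma$.

Let $\delta=C\sqrt{\log(p\vee n)/n}$. The constant is chosen so that the sample covariance of $\lfloor n/5\rfloor$ copies of $X$ is entrywise within $\delta$ of its mean with probability at least $1-1/n$. The quasi-pure variables of factor $k$ are $J_1^k=\{j\notin I_k:|A_{jk}|\ge1-4\delta/\nu\}$. Set $\bar\rho^2=\sum_k\{|J_1^k|/(|I_k|+|J_1^k|)\}^2$.

**Assumption 3.** $m\bar\rho^2\log(p\vee n)\le1$.

Assumption 1 is the identifiability condition of BBW. Assumption 3 is their Assumption 3′ with $o(1)$ relaxed to $1$. We write $\mathcal P$ for the resulting class of parameters.

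## 3 Estimation of $\beta$

### 3.1 Two proxies for $Z$

Run Algorithm 1 of BBW with tuning parameter $\delta$ on the sample covariance $\hat\Sigma$ of the first $\lfloor n/5\rfloor$ observations. We use Theorem 3 of Bing, Bunea, Ning and Wegkamp (2020), as quoted in Section 4.2 of BBW:

> Under Assumption 1, with $\Gamma$ diagonal and $\delta$ small enough in terms of $\nu$ and $C_{\max}$, suppose that $\hat\Sigma$ is entrywise within $\delta$ of $\mathrm{Cov}(X)$. Then the algorithm returns exactly $K$ sets, and after relabelling, $I_k\subseteq\hat I_k\subseteq I_k\cup J_1^k$.

For each $k$, pick $i\in\hat I_k$ and multiply each $X_j$, $j\in\hat I_k$, by the sign of $\hat\Sigma_{ij}$. Split $\hat I_k$ into two nearly equal halves, and let $U_k$ and $V_k$ be the averages of the signed features over the two halves. For a batch $t$ of the remaining observations, write $\mathbf U_t,\mathbf V_t,\mathbf y_t$ for the resulting data matrices and response vector.

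### 3.2 A deconvolution map

We define a map $\mathsf D:\mathbb C^N\to\mathbb R^N$. Let $\mathsf k(x)\propto\{\sin(x/4)/(x/4)\}^4$ be a probability density, and let $\mathsf K$ be its distribution function. Both extend to entire functions, and
$$|\mathsf k(x+iy)|\le Ce^{|y|}(1+|x|)^{-4}. \tag{3}$$
Put $T^2=\log(e+N)/20$, and let $[y]$ denote $y$ clipped to $[-4T,4T]$. For $z=a+ib\in\mathbb C^N$ and $0<u<N$, set
$$G_z(x)=\sum_{k=1}^N\operatorname{Re}\mathsf K\big(T(x-a_k-i[b_k])\big),\qquad Q(u)=\int_{\mathbb R}\big(1\{G_z(x)<u\}-1\{x<0\}\big)\,dx .$$
Let $Q_a(u)$ be the $\lceil u\rceil$th smallest entry of $a$, and let $\tilde Q(u)$ be $Q(u)$ clipped to $[Q_a(u)-T,Q_a(u)+T]$. Finally, put $\mathsf D(z)_k=\int_{k-1}^k\tilde Q(u)\,du$.

The map is intended for inputs whose imaginary part is an independent copy of the noise in the real part. The two noises then cancel in expectation, whatever their variances.

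### 3.3 The estimator for $K\le c_1n$

Split the remaining data into four batches of size $\lfloor n/5\rfloor$.

1. For $t=1,\dots,4$, compute $\hat\Phi_t=(\mathbf V_t^\top\mathbf U_t)^{-1}\mathbf V_t^\top$ and the instrumental variable estimate $b_t=\hat\Phi_t\mathbf y_t$.
2. Put $\hat v=C_*v(b_1)$, for a sufficiently large constant $C_*$.
3. Form the groups $\mathcal G_j=\{k:j\le b_{2k}/\hat v<j+1\}$, $j\in\mathbb Z$.
4. Draw independent standard Gaussian vectors $g_3',g_4'$. Put $w=\hat\Phi_3g_3'+\hat\Phi_4g_4'$ and
$$z=\frac{b_3+b_4}{2}+i\,\frac{\|b_3-b_4\|}{2}\,\frac{w}{\|w\|}.$$
5. On each nonempty group, set $\hat\beta_{\mathcal G_j}=\hat v\,\mathsf D(z_{\mathcal G_j}/\hat v)$. Also set $\hat\psi=\hat v\{\sum_j\phi(|\mathcal G_j|)\}^{1/2}$.

### 3.4 The estimator for larger $K$

Fix $d\ge1$. Let $\lambda_1,\dots,\lambda_d$ be the zeros of $T_d$, mapped affinely to $[C_{\min},C_{\max}]$. Starting from $b_0=0$, use a fresh batch of size $N=\lfloor n/(4d)\rfloor$ at each step to compute
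$$b_t=b_{t-1}+\frac{1}{\lambda_tN}\mathbf V_t^\top(\mathbf y_t-\mathbf U_tb_{t-1}),\qquad t=1,\dots,d .$$
Repeat on $d$ other batches to obtain $b_d'$. With $\gamma=1\vee K/n$ and a large constant $C_{d,R}$, put
$$z=\frac{b_d+b_d'}2+i\,\frac{b_d-b_d'}2,\qquad \bar v^2=\frac{C_{d,R}\gamma^d}{K},\qquad \hat\beta^{(d)}=\bar v\,\mathsf D(z/\bar v).$$

## 4 Statistical guarantees

### 4.1 Local minimax lower bounds

**Theorem 1.** *Let $K\le n$. For every $\beta_0\in\mathbb R^K$,*
$$\inf_{\tilde\beta}\ \sup_{\mathcal P:\ \|\beta-\beta_0\|\le\psi(\beta_0)}\mathbb P\big\{\mathcal L(\tilde\beta,\beta)\ge c\,\psi(\beta_0)\big\}\ge\frac1{100}.$$
*The bound remains true if $A,\Sigma_Z,\Gamma$ and $\sigma$ are given to the estimator.*

The proof is in Appendix A. The radius of the neighborhood is of the smallest possible order, since the constant estimator $\beta_0$ has error at most that radius.

### 4.2 Rates of convergence and optimality

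Let $\hat P$ be the signed permutation that matches the factors with the estimated clusters of Section 3.1.

**Theorem 2.** *Let $K\le c_1n$. Uniformly over $\mathcal P$, the estimator of Section 3.3 satisfies*
$$\mathcal L(\hat\beta,\beta)=O_p\big(\psi(\beta)\big),\qquad \|\hat\beta-\hat P\beta\|=O_p\big(v(\beta)\sqrt K\big),\qquad \frac{\hat\psi}{\psi(\beta)}+\frac{\psi(\beta)}{\hat\psi}=O_p(1).$$

**Remark 1.** By the second bound, the gain under $\mathcal L$ costs nothing in the labelled rate. By the first and third, $\{b:\mathcal L(\hat\beta,b)\le C_\alpha\hat\psi\}$ has coverage at least $1-\alpha$ uniformly over $\mathcal P$, and its radius is of order $\psi(\beta)$ at every $\beta$.

Define the minimax error over a ball by
$$\mathcal R=\inf\Big\{t:\ \inf_{\tilde\beta}\ \sup_{\mathcal P:\ \|\beta\|\le R}\mathbb P\{\mathcal L(\tilde\beta,\beta)>t\}\le\frac1{200}\Big\}.$$

**Corollary 3.** *For $K\le c_1n$ and $R\ge1$,*
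$$\mathcal R\asymp\Big(1\vee\frac R{\sqrt m}\Big)\sqrt{\frac{K}{n\log\big(e+K^3/\{n(R^2\wedge m)\}\big)}}.$$

Both results are proved in Appendix C. In this range, the rate in the lower bound of BBW is minimax for $\mathcal L$ exactly when $K^3\lesssim n(R^2\wedge m)$. Their conclusion of optimality up to logarithmic factors remains valid for $\mathcal L$.

### 4.3 More factors than observations

Let $E_d=1/T_d\big(\frac{\kappa+1}{\kappa-1}\big)$, so that $E_0=1$. This is the smallest supremum norm on $[C_{\min},C_{\max}]$ of a polynomial of degree at most $d$ that equals one at zero.

**Theorem 4.** *Fix $R\ge1$ and an integer $d\ge0$. Let $n\to\infty$ with $K\ge\sqrt n$.*

*(i) If $(K/n)^d/\log n\to0$, then $\limsup\mathcal R\le RE_d$.*

*(ii) If $(K/n)^{d+1}/\log n\to\infty$, then $\liminf\mathcal R\ge RE_d$. This remains true if $Z$ is observed.*

The proof is in Appendix D. Together with Corollary 3, the theorem shows that $\mathcal R\to0$ if and only if $K\le n(\log n)^{o(1)}$. No sparsity is assumed.

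**Remark 2.** The upper bounds use Gaussianity, whereas those of BBW allow sub-Gaussian data. The tuning depends on $m$ and on the constants of Section 2. We do not determine the limit at the jumps in Theorem 4, or the speed at which $\mathcal R$ vanishes in the third row of Table 1.

## Appendix A. Proof of Theorem 1

We first record some properties of $\phi$. It is increasing, concave and subadditive. For $a\le1$ it satisfies $\phi(at)\le a(1+\log(1/a))\phi(t)\le2\sqrt a\,\phi(t)$. Hence, for $n_i\ge0$ and $B\ge1$,
$$\sum_j\phi\Big(\frac1B\sum_i\frac{n_i}{(1+|i-j|)^4}\Big)\le\frac C{\sqrt B}\sum_i\phi(n_i). \tag{4}$$

Suppose each cell of one partition of $\{1,\dots,K\}$ meets at most $q$ cells of another. By subadditivity, the sum of $\phi(\text{cell size})$ for the second partition is at most $q$ times that for the first. So $K_v(\beta)$ changes by at most a constant factor if we use signed bins, multiply $v$ by a constant, or move each coordinate by $O(v)$. For the same reason, $K_{v'}(\beta)\le C(v/v')K_v(\beta)$ when $v'\le v$.

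### A.1 Main proof

Write $v=v(\beta_0)$, $\mathcal B_j=\{k:jv\le|\beta_{0k}|<(j+1)v\}$ and $n_j=|\mathcal B_j|$. Let $c_2$ be a small constant, chosen last.

**Step 1: the prior.** For each nonempty bin, put $L_j=\lceil2\log_2(4n_j)\rceil$ and $\omega_j=c_2v/\sqrt{L_j}$. Then $n_j\omega_j^2\asymp c_2^2v^2\phi(n_j)$.

Apply Lemma 5 below with $\epsilon=1/10$ and $L=L_j$ to
$$\mu_1=\tfrac12(\delta_{-1}+\delta_1),\qquad \mu_2=\tfrac34\delta_0+\tfrac18(\delta_{-2}+\delta_2).$$
Under the two resulting laws, the means of $\cos(\pi x)$ differ by at least $2-\pi/5$.

For each bin, choose one of the two laws by an independent fair coin. Draw $x_k$, $k\in\mathcal B_j$, independently from that law. Set $\beta_k=\bar\beta_k+\omega_jx_k$, where $\bar\beta_k$ is the multiple of $2\omega_j$ nearest to $\beta_{0k}$. By Markov's inequality, $\|\beta-\beta_0\|\le\psi(\beta_0)$ with probability at least $1-Cc_2^2$.

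**Step 2: the experiment.** Take $\Sigma_Z=C_{\min}I$, $\Gamma=\tau^2I$ and $\sigma=\bar\sigma$. Let $A$ consist of $m$ copies of each $e_k$ and otherwise of zero rows. Let $\bar X$ be the vector of cluster averages and $\eta=C_{\min}/(C_{\min}+\tau^2/m)$. The law of $X$ does not depend on $\beta$, and
$$Y\mid X\sim N\big(\eta\bar X^\top\beta,\ s^2(\beta)\big),\qquad s^2(\beta)=\bar\sigma^2+\eta\tau^2\|\beta\|^2/m .$$
Under the prior, $s_0^2:=\mathbb Es^2(\beta)\ge cnv^2$, and
$$\mathrm{Var}\|\beta\|^2\le Cc_2^2v^2(\|\beta_0\|^2+Kv^2)\le Cc_2^2mnv^4 .$$
Recall that $\mathrm{TV}\{N(0,s^2I_n),N(0,s_0^2I_n)\}\le C\sqrt n\,|s^2/s_0^2-1|$. Replacing $s^2(\beta)$ by $s_0^2$ therefore changes the joint law of parameter and data by at most $Cc_2$. We make this replacement.

Fix $j$ and reveal the coordinates of $\beta$ outside $\mathcal B_j$. Change the law of the $x_k$, $k\in\mathcal B_j$, one coordinate at a time. For each change, apply Lemma 6 with $a=0$. Here $\mathcal D$ consists of the design and all other coordinates, and $f=\eta\omega_j\bar{\mathbf X}_{\cdot k}/s_0$.

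We have $\|f\|^2\le Cc_2^2\chi^2_n/(nL_j)$ and $L_j\le Cn$. So for small $c_2$, each change has
$$\mathrm{TV}^2\le4^{-L_j}e^{Cc_2^2L_j}\le2^{-L_j}\le(4n_j)^{-2}.$$
The two values of coin $j$ thus give data laws within total variation $1/4$.

**Step 3: the error near one bin.** Let $w_j$ be the trapezoid that equals one on $[(j-1)v,(j+2)v]$ and vanishes outside $[(j-2)v,(j+3)v]$. The function $\varphi_j(t)=\omega_j\cos(\pi t/\omega_j)w_j(|t|)$ is even and $5$-Lipschitz.

For $k\in\mathcal B_j$, we have $\varphi_j(\beta_k)=\omega_j\cos(\pi x_k)$ except with probability $Cc_2^2$. So $t_j=\sum_{k\in\mathcal B_j}\varphi_j(\beta_k)$ satisfies $|t_j|\le n_j\omega_j$, and its means under the two values of the coin differ by at least $n_j\omega_j$.

By Step 2, any estimator of $t_j$, once clipped to $[-n_j\omega_j,n_j\omega_j]$, has mean absolute error at least $n_j\omega_j/4$. Its error is then at least $n_j\omega_j/8$ with probability at least $1/16$. Apply this to $\sum_k\varphi_j(\tilde\beta_k)-\sum_{k\notin\mathcal B_j}\varphi_j(\beta_k)$ to get
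$$\mathbb P\Big\{\Big|\sum_k\varphi_j(\tilde\beta_k)-\sum_k\varphi_j(\beta_k)\Big|\ge\frac{n_j\omega_j}8\Big\}\ge\frac1{16}. \tag{5}$$

The sums in (5) are $\mathcal H_K$-invariant. We may therefore align $\tilde\beta$ optimally with $\beta$ and put $\Delta_k=|\tilde\beta_k-\beta_k|$. Define
$$S_j=\{k:(j-3)v\le|\beta_k|\le(j+4)v\},\qquad S_j'=\{k\notin S_j:\varphi_j(\tilde\beta_k)\ne0\},\qquad D_j=\sum_{k\in S_j\cup S_j'}\Delta_k^2 .$$
Each index belongs to a bounded number of these sets, so $\sum_jD_j\le C\mathcal L^2(\tilde\beta,\beta)$. Since $\Delta_k\ge v$ on $S_j'$, the absolute difference in (5) is at most $5\sqrt{|S_j|D_j}+\omega_jD_j/v^2$.

**Step 4: summing over bins.** Call $j$ dominant if $n_j\ge1$ and $\sum_in_i(1+|i-j|)^{-4}\le Bn_j$. By (4), for a large constant $B$, the dominant bins carry at least half of $K_v(\beta_0)$.

For dominant $j$, the fourth moment bound in Lemma 5 gives $\mathbb E|S_j|\le Cn_j$. Markov's inequality and Step 3 then give $D_j\ge cn_j\omega_j^2$ with probability at least $1/32$.

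The $\phi(n_j)$-weighted fraction of dominant bins for which this holds has mean at least $1/32$. It is therefore at least $1/64$ with probability at least $1/64$. On that event, $\mathcal L(\tilde\beta,\beta)\ge cc_2\psi(\beta_0)$. For small $c_2$, the losses in Steps 1 and 2 leave probability at least $1/100$. ∎

### A.2 Lemmas used in the lower bounds

**Lemma 5.** *Let $\mu_1,\dots,\mu_J$ be symmetric, compactly supported laws with variance one, and let $\epsilon>0$. There is a constant $C$, depending only on these, with the following property. For every integer $L\ge2$ there are symmetric laws $\pi_1,\dots,\pi_J$ on $[-CL,CL]$ with variance one, fourth moments at most $C$, the same first $L$ moments, and $W_2(\pi_j,\mu_j)\le\epsilon$.*

*Proof.* Take an even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. For $B\ge1$, put $r_j=(\mu_j-\mu_1)*\{B^{-1}\chi(\cdot/B)\}$ and $\bar r=\sum_j|r_j|$. Since $\mu_j-\mu_1$ annihilates cubic polynomials, Taylor's formula gives $|r_j(x)|\le CB^{-5}(1+|x|/B)^{-6}$.

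The measures $\mu_j+(\bar r-r_j)\,dx$ are nonnegative and symmetric, and they have finite fourth moments. Their Fourier transforms agree on $[-1/B,1/B]$. Also $\int(1+x^2)\bar r=O(B^{-2})$, so after normalization they converge to $\mu_j$ in $W_2$ as $B\to\infty$. Fix a large $B$.

Push these laws forward by $x\mapsto B'L\sin\{x/(B'L)\}$, where $B'\ge B$. The first $L$ powers of this map have frequencies in $[-1/B,1/B]$, so the first $L$ moments agree. The map does not increase $|x|$, and it tends to the identity in $L_2$ as $B'\to\infty$, uniformly in $L$. Finally, divide by the common standard deviation. ∎

**Lemma 6.** *Let $\pi,\pi'$ be laws on $[-B,B]$ with the same first $L$ moments. Let $(\mathcal D,f,a)$ be random, with $f\in\mathbb R^n$, $|a|\le\bar a$ and $32n\bar a^2B^4\le1$. Let $x$ and $g\sim N(0,I_n)$ be independent of it and of each other. Then the laws of $(\mathcal D,\ xf+\sqrt{1+ax^2}\,g)$ under $x\sim\pi$ and $x\sim\pi'$ satisfy*
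$$\mathrm{TV}^2\le4^{-L}\,\mathbb E\exp\big\{8B^2|\langle f_1,f_2\rangle|+16B^4\bar a(\|f_1\|^2+\|f_2\|^2)\big\},$$
*where $(f_1,a_1)$ and $(f_2,a_2)$ are independent draws from the law of $(f,a)$ given $\mathcal D$.*

*Proof.* Take densities and inner products with respect to $N(0,I_n)$. By Gaussian integration, the inner product of the densities of $N(xf_1,(1+a_1x^2)I)$ and $N(x'f_2,(1+a_2x'^2)I)$ is $\mathcal K(xx')$, where
$$\mathcal K(t)=(1-a_1a_2t^2)^{-n/2}\exp\Big\{\frac{t\langle f_1,f_2\rangle+t^2(a_1\|f_2\|^2+a_2\|f_1\|^2)/2}{1-a_1a_2t^2}\Big\}.$$
The Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}^2\le\mathbb E\iint\mathcal K(xx')\,d(\pi-\pi')(x)\,d(\pi-\pi')(x').$$
On the complex disc $|t|\le4B^2$, $\mathcal K$ is analytic, and its maximum modulus $\bar{\mathcal K}$ is at most $\sqrt2$ times the exponential in the statement. Taylor terms of degree $j\le L$ integrate to zero. By Cauchy's estimate, the term of degree $j>L$ contributes at most $4\cdot4^{-j}\bar{\mathcal K}$. Summing over $j$ proves the claim. ∎

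## Appendix B. Preliminaries for the upper bounds

### B.1 The proxies

Condition on the first subsample, and on the event in Section 3.1. For distinct $i,j\in\hat I_k$, we have $\hat\Sigma_{ij}=\mathrm{sign}(A_{ik}A_{jk})[\Sigma_Z]_{kk}+O(\delta)$. So the relative signs are correct, and we may relabel the factors so that $\hat P=I$.

Then $U=A_UZ+W_U$ and $V=A_VZ+W_V$, where $W_U$ and $W_V$ are independent with covariances at most $3\tau^2I/m$. Each signed quasi-pure row is within $8\delta/\nu$ of $e_k$, and each half contains at least a third of $\hat I_k$. Bounding operator norms by Frobenius norms gives
$$\|A_U-I\|+\|A_V-I\|\le C\bar\rho\delta\le C/\sqrt{mn}.$$
Put $\beta^*=A_U^{-\top}\beta$ and $\Sigma'=\mathbb E[VU^\top]$. Then
$$\|\beta^*-\beta\|\le Cv(\beta),\qquad\|\Sigma'-\Sigma_Z\|\le C/\sqrt n. \tag{6}$$
The residual $Y-U^\top\beta^*=\varepsilon-W_U^\top\beta^*$ is independent of $V$, and its standard deviation satisfies $s_*\le C\sqrt n\,v(\beta)$.

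### B.2 The deconvolution map

**Lemma 7.** *Let $\theta\in\mathbb R^N$ have increasing rearrangement $\theta^\uparrow$. Let $\xi,\xi'$ be independent $N(0,\Psi)$ vectors with $\Psi\preceq I$. For $x_0\in\mathbb R$, put $M=\sum_k\{1+(\theta_k-x_0)^2\}$. There is a nonnegative function $\Xi$ of $(\xi,\xi')$ with $\mathbb E\Xi\le C\phi(M)$ such that, for all $z\in\mathbb C^N$,*
$$\|\mathsf D(z)-\theta^\uparrow\|^2\le\Xi+C(\eta^2+N^{3/4}\eta),\qquad\text{where }\eta=\|z-\theta-\xi-i\xi'\|.$$

*Proof.* Write $G^\circ=G_{\theta+\xi+i\xi'}$ and $F(x)=\sum_k\mathsf K(T(x-\theta_k))$. By (3), the gradient of the $k$th summand of $G_z(x)$ with respect to $(a_k,b_k)$ has norm at most $CTe^{4T^2}(1+T|x-a_k|)^{-4}$. Hence
$$\int|G_z-G^\circ|\le Ce^{4T^2}\sqrt N\,\eta .$$

The same gradient bound and the Gaussian Poincaré inequality give
$$\int\{1+(x-x_0)^2\}\,\mathrm{Var}\,G^\circ(x)\,dx\le CT^2e^{8T^2}M.$$
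By the Cauchy–Schwarz inequality, $\mathbb E\int|G^\circ-\mathbb EG^\circ|\le CTe^{4T^2}\sqrt M$.

Each $\xi_k+i\xi_k'$ is rotation invariant in $\mathbb C$, and $\mathsf K$ is entire of exponential type. Without clipping, the mean value property would therefore give $\mathbb EG^\circ=F$. By (3), clipping contributes
$$\int|\mathbb EG^\circ-F|\le C\sum_k\mathbb E\big[e^{T|\xi_k'|}1\{|\xi_k'|>4T\}\big]\le Ce^{-8T^2}\sum_k\mathbb Ee^{3T|\xi_k'|}\le CNe^{-3T^2}.$$

Define $Q_F$ from $F$ as $Q$ was defined from $G_z$, and define $Q_\theta$ like $Q_a$. We compare these functions in three ways.

- Fubini's theorem gives $\int_0^N|Q-Q_F|\le\int|G_z-F|$.
- $F/N$ is the distribution function of the empirical law of $\theta$ convolved with $T\mathsf k(T\cdot)$. Hence $\int_0^N(Q_F-Q_\theta)^2\le CN/T^2$.
- The monotone coupling minimizes convex costs, so
$$\int_0^N(|Q_a-Q_\theta|-T)_+^2\le\sum_k(|a_k-\theta_k|-T)_+^2\le2\eta^2+\frac2{T^2}\sum_k\xi_k^4 .$$

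Clipping to an interval of length $2T$ is a contraction, so
$$|\tilde Q-Q_\theta|\le\sqrt{2T|Q-Q_F|}+|Q_F-Q_\theta|+(|Q_a-Q_\theta|-T)_+ .$$
Square and integrate this inequality. Jensen's inequality gives $\|\mathsf D(z)-\theta^\uparrow\|^2\le\int(\tilde Q-Q_\theta)^2$, and $T^2e^{4T^2}\le CN^{1/4}$. The terms not involving $\eta$ have mean at most $C(N/T^2+N^{1/4}\sqrt M)$. Since $N\le M$, this is at most $C\phi(M)$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

### C.1 Proof of Theorem 2

Write $v=v(\beta)$.

**Step 1: Gaussian approximation.** In each batch, $\mathbf y-\mathbf U\beta^*=s_*g$ with $g$ standard Gaussian. Regressing $U$ on the residual gives $\mathbf U=\mathbf U_0+gq^\top$, where $\|q\|\le C$ and $(\mathbf U_0,\mathbf V)$ is independent of $g$.

Put $\Phi=(\mathbf V^\top\mathbf U_0)^{-1}\mathbf V^\top$. Since $K\le c_1n$, (6) and the standard bound for Gaussian sample covariances (Vershynin, 2012) give $\|\Phi\|\le C/\sqrt n$ with probability at least $1-Ce^{-cn}$. Condition on the four matrices $\Phi_t$ and on this event.

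The Sherman–Morrison formula gives
$$\hat\Phi=\Phi-\frac{\Phi g\,q^\top\Phi}{1+q^\top\Phi g}.$$
Here $\|\Phi g\|\le C\sqrt{K/n}+O_p(n^{-1/2})$, while $q^\top\Phi g$ and $q^\top\Phi g'$ are $O_p(n^{-1/2})$. Therefore, in Euclidean norm,
$$b_t=\beta^*+s_*\Phi_tg_t+O_p(v),\qquad s_*\hat\Phi_tg_t'=s_*\Phi_tg_t'+O_p(v). \tag{7}$$
The function $v(\cdot)$ is $n^{-1/2}$-Lipschitz and $c_1$ is small. So $v/2\le v(b_1)\le2v$ with probability tending to one. Condition on batch 1 and on this event. For large $C_*$ we then have $s_*\|\Phi_t\|\le\hat v\le Cv$.

The three vectors
$$\xi=\tfrac{s_*}2(\Phi_3g_3+\Phi_4g_4),\qquad \xi'=\tfrac{s_*}2(\Phi_3g_3'+\Phi_4g_4'),\qquad \xi''=\tfrac{s_*}2(\Phi_3g_3-\Phi_4g_4)$$
have the same Gaussian law, with covariance at most $\hat v^2I$. The first two are independent. By the Poincaré inequality, $\|\xi'\|-\|\xi''\|=O_p(v)$. Together with (7), this gives
$$\|\operatorname{Im}z-s_*w/2\|=\tfrac12\big|\,\|b_3-b_4\|-s_*\|w\|\,\big|=O_p(v).$$
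Hence $z=\beta^*+\xi+i\xi'+O_p(v)$.

**Step 2: the groups.** Put $\theta=\beta^*/\hat v$ and $n_j=\#\{k:j\le\theta_k<j+1\}$. By (6) and the remarks after (4), $\sum_j\phi(n_j)\asymp K_v(\beta)$.

By (7), $b_2/\hat v=\theta+\zeta+O_p(1)$, where $\zeta$ is centered Gaussian with covariance at most $I$. On the event that the remainder has norm at most $B$,
$$M_j:=\sum_{k\in\mathcal G_j}\{1+(\theta_k-j)^2\}\le\sum_k\{1+(\theta_k-j)^2\}\,1\{|\theta_k+\zeta_k-j|\le B+1\}.$$
The right side has mean at most $C_B\sum_in_i(1+|i-j|)^{-4}$. Jensen's inequality and (4) yield
$$\sum_j\phi(M_j)=O_p\big(K_v(\beta)\big),\qquad\sum_jM_j=O_p(K). \tag{8}$$

**Step 3: the errors.** The groups are independent of $(\xi,\xi')$. Apply Lemma 7 to each $\mathcal G_j$ with $x_0=j$. The perturbations satisfy $\sum_j\eta_j^2=O_p(1)$, and $|\mathcal G_j|^{3/4}\le C\phi(M_j)$.

Let $\beta^\dagger$ be $\beta^*$ sorted within each group. By (8), $\|\hat\beta-\beta^\dagger\|^2=O_p(v^2K_v(\beta))$. Also, $\|\beta^\dagger-\beta^*\|^2\le4\hat v^2\sum_jM_j=O_p(v^2K)$. With (6), these prove the first two claims.

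Display (8) also gives $\hat\psi=O_p(\psi(\beta))$. For the converse, call bin $j$ stable if at least half of its $n_j$ coordinates have $|\zeta_k|\le B$. By Markov's inequality, applied twice, the stable bins carry half of $\sum_j\phi(n_j)$ with probability at least $1-4/B^2$. On the event of Step 2, a stable bin satisfies $\phi(n_j)\le2\sum_{|i-j|\le2B+1}\phi(|\mathcal G_i|)$. Hence $\psi(\beta)/\hat\psi=O_p(1)$. ∎

### C.2 Proof of Corollary 3

Let $v_R=(1\vee R/\sqrt m)/\sqrt n$ and $M=R/(v_R\sqrt K)\ge1$. Then $(K/M)^2=K^3/\{n(R^2\wedge m)\}$.

If $\|\beta\|\le R$, the remarks after (4) give $\psi^2(\beta)\le Cv_R^2K_{v_R}(\beta)$. At most $KM^2/J^2$ coordinates lie in bins beyond the $J$th. Concavity of $\phi$ therefore gives
$$K_{v_R}(\beta)\le\frac{KM^2}{J^2}+\frac K{\log\{e+K/(J+1)\}}.$$
Take $J=\lceil\sqrt{KM}\rceil$ if $K\ge M$, and use $K_{v_R}(\beta)\le K$ otherwise. In both cases $K_{v_R}(\beta)\le CK/\log(e+K/M)$. Theorem 2 now gives the upper bound.

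For the lower bound, spread $K-1$ coordinates of $\beta_0$ evenly over the values $jv_{R/2}$, $0\le j<\lceil M/2\rceil$. Choose the last coordinate so that $\|\beta_0\|=R/2$. Each bin holds at most $2K/M+2$ coordinates, so $\psi(\beta_0)$ is at least a constant multiple of the claimed rate. Since $\psi(\beta_0)\le R\sqrt{K/n}\le R/2$, the ball in Theorem 1 lies in $\{\|\beta\|\le R\}$. ∎

## Appendix D. Proof of Theorem 4

In this appendix, constants may also depend on $d$, $R$ and the auxiliary choices made in Section D.2.

### D.1 The upper bound

For $d=0$, use the zero estimator. Let $d\ge1$, and let $s(b)$ be the standard deviation of $Y-U^\top b$. The function $s$ is $C$-Lipschitz, and $s(0)\le C$.

Given the past, the residual vector at step $t$ is $s(b_{t-1})g$ with $g\sim N(0,I_N)$. Write $\mathbf V_t=\mathbf V_0+gq^\top$, where $\mathbf V_0$ is independent of $g$. Then $\|q\|\le C$ and $s(b_{t-1})q=\Sigma'(\beta^*-b_{t-1})$.

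Let $g''$ be an independent copy of $g$. The vector $w_t=(\mathbf V_0+g''q^\top)^\top g/\|g\|$ is $N(0,\mathrm{Cov}\,V)$ and independent of the past. Moreover,
$$\frac{\mathbf V_t^\top g}N-q=\frac{\|g\|}Nw_t+\frac{\|g\|^2-N-g^\top g''}N\,q=\frac{w_t}{\sqrt N}+O_p\big(\sqrt{\gamma/n}\big).$$
Define Gaussian vectors by $\bar b_0=0$ and
$$\bar b_t-\beta^*=(I-\Sigma'/\lambda_t)(\bar b_{t-1}-\beta^*)+\frac{\mathbb Es(\bar b_{t-1})}{\lambda_t\sqrt N}\,w_t .$$
We claim that
$$\|\mathrm{Cov}\,\bar b_t\|\le C\gamma^{t-1}/n,\qquad b_t-\bar b_t=O_p\big(\sqrt{\gamma^t/n}\big). \tag{9}$$
Both statements are trivial for $t=0$. Suppose they hold at $t-1$. Then $\mathbb Es^2(\bar b_{t-1})\le C(1+\mathrm{tr}\,\mathrm{Cov}\,\bar b_{t-1})\le C\gamma^{t-1}$, which gives the first statement at $t$. The Poincaré inequality and the induction hypothesis give
$$s(b_{t-1})-\mathbb Es(\bar b_{t-1})=O_p\big(\sqrt{\gamma^{t-1}/n}\big).$$
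Since $w_t/\sqrt N=O_p(\sqrt\gamma)$, subtracting the two recursions gives the second statement at $t$.

Let $\theta=\mathbb E\bar b_d=\beta^*-\prod_t(I-\Sigma'/\lambda_t)\beta^*$. By (6) and the choice of the $\lambda_t$, we have $\|\theta-\beta\|\le RE_d+o(1)$.

The half-sum and half-difference of two independent copies of $\bar b_d-\theta$ are independent and have the same law. By (9), Lemma 7 applies to $z/\bar v$ with target $\theta/\bar v$, with $M\le CK$ and $\eta=O_p(\sqrt\gamma)$. It gives
$$\mathcal L^2(\hat\beta^{(d)},\theta)=O_p\big(\bar v^2\{\phi(K)+\gamma+K^{3/4}\sqrt\gamma\}\big)=O_p(\gamma^d/\log n)=o_p(1).\qquad∎$$

### D.2 The lower bound

We hide a component of $\beta$ at the end of a chain of correlated blocks of factors. Each link of the chain reduces the available information by a factor of order $n/K$.

**Step 1: an extremal tridiagonal matrix.** Fix $R'<R$ and a closed interval inside $(C_{\min},C_{\max})$. Let $E'$ be the analogue of $E_d$ for this interval. The product $R'E'$ can be made arbitrarily close to $RE_d$.

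The extremal polynomial takes the values $(-1)^iE'$ at points $t_0<\dots<t_d$ of the interval. Let $l_i$ be the Lagrange basis polynomials for these points. Since $l_i(0)$ has sign $(-1)^i$, the weights $p_i=E'|l_i(0)|$ sum to one. Every polynomial $q$ of degree at most $d$ with $q(0)=1$ satisfies
$$E'\le\sum_ip_i|q(t_i)|\le\Big\{\sum_ip_iq^2(t_i)\Big\}^{1/2}.$$
Put $\mathbf T=\mathrm{diag}(t_i)$ and $w=R'(\sqrt{p_i})_i$. The display shows that $w$ is at distance at least $R'E'$ from the span of $\mathbf Tw,\dots,\mathbf T^dw$.

Change to the Gram–Schmidt basis of $\mathbf Tw,\dots,\mathbf T^{d+1}w$. In this basis, $\mathbf T$ is tridiagonal, $\mathbf Tw$ is proportional to $e_1$, $\|w\|=R'$ and $|w_{d+1}|\ge R'E'$.

**Step 2: the priors.** Choose $d+1$ disjoint blocks of factors, each of size $K'=\lfloor(K\wedge n\log^2n)/(d+1)\rfloor$. In the rest of this appendix, put $\gamma=K'/n$ and $L=\lceil4\log K'\rceil$. By hypothesis, $L/\gamma^{d+1}\to0$.

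Fix $0<\epsilon<1/3$ and $J=\lceil8/\epsilon^2\rceil$. For $j\le J$, let $\mu_j$ put mass $\epsilon^{2j}/2$ at each of $\pm\epsilon^{-j}$ and the remaining mass at zero. Let $\pi_j$ be given by Lemma 5.

Under hypothesis $j$, draw independent variables $\zeta_k$ from $\pi_1$ in blocks $1,\dots,d$, and from $\pi_j$ in block $d+1$. Put $x_k=\sqrt3\,\zeta_k\vartheta_k$, with independent $\vartheta_k$ uniform on $[-1,1]$. The $x_k$ have variance one and are bounded by $CL$, and their first $L$ moments do not depend on $j$.

Let $h_i$ have entries $x_k/\sqrt{K'}$ on block $i$ and zeros elsewhere. With $H_Z=(h_1,\dots,h_{d+1})$, take $(Y,Z)$ Gaussian with
$$\Sigma_Z=C_{\min}I+H_Z(\mathbf T-C_{\min}I)H_Z^\top,\qquad\mathrm{Cov}(Z,Y)=H_Z\mathbf Tw,\qquad\mathrm{Var}\,Y=w^\top\mathbf Tw+\bar\sigma^2/2 .$$
Let $h_0$ be the coordinate vector of $Y$, and put $H=(h_0,\dots,h_{d+1})$. Then $(Y,Z)/\sqrt{C_{\min}}$ has covariance
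$$\Sigma=I+H\Theta H^\top,$$
where $\Theta$ is a fixed tridiagonal matrix with $I+\Theta\succ0$.

For a small constant $c_0$, we have $\Sigma\succeq c_0I$ whenever $\max_i\|h_i\|^2\le1+c_0$. If this condition fails, replace $\Sigma$ by $I$. Take $A$ and $\Gamma$ as in Appendix A. Since $X$ can be simulated from $Z$, we give $Z$ to the estimator.

Under each hypothesis, $H^\top H\to I$ in probability. Hence $\beta=H_Z(w+o_p(1))$ and $\sigma^2=\bar\sigma^2/2+o_p(1)$. The eigenvalues of $\Sigma_Z$ either equal $C_{\min}$ or converge to those of $\mathbf T$, and the entries of $\Sigma_Z-C_{\min}I$ are $O(L^2/K')$. So with probability tending to one, the parameter lies in $\mathcal P$ and $\|\beta\|\le R$.

**Step 3: the hypotheses are indistinguishable.** Change the law of the $x_k$ in block $d+1$ one coordinate at a time. Consider the change at coordinate $k$. Delete row $k$ from $H$ and $\Sigma$, and column $k$ from $\Sigma$ and from the normalized data matrix $\mathbf M$. Keep the same symbols for the reduced objects.

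Put $\ell_{k'}=\sqrt{3/K'}\,|\zeta_{k'}|$. By Hoeffding's inequality, the event
$$\mathcal E=\Big\{\max_i\|h_i\|^2\le1+c_0/2,\quad\sum_{k'\ne k}\ell_{k'}^4\le C/K'\Big\}$$
has probability at least $1-K'^{-2}$. It does not involve $x_k$, and on it the replacement of $\Sigma$ by $I$ does not occur. Condition on $\mathcal E$.

Put $u=H\Theta e_{d+1}$ and $F=\mathbf M\Sigma^{-1}u$. Given $\mathbf M$, $H$ and $x_k$, the deleted column has law
$$N\big(x_kF/\sqrt{K'},\ (1+ax_k^2)I_n\big),\qquad a=(\Theta_{d+1,d+1}-u^\top\Sigma^{-1}u)/K'=O(1/K').$$
Apply Lemma 6 with $\mathcal D=\mathbf M$, $f=F/\sqrt{K'}$ and $B=CL$. Then $\langle f_1,f_2\rangle$ has the law of $O_F/\gamma$, where $O_F$ is defined in Lemma 8 below.

Expanding $\cosh$ and using Lemma 8 gives $\mathbb Ee^{\lambda|O_F|}\le Ce^{C\lambda/\gamma^d}$ whenever $\lambda=o(\sqrt n)$. Also, $\|F\|^2$ is stochastically dominated by $C\chi_n^2$. By the Cauchy–Schwarz inequality, the conditional total variation satisfies
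$$\mathrm{TV}^2\le C\,4^{-L}\exp(CL^2/\gamma^{d+1})=4^{-L}e^{o(L)}\le K'^{-4}.$$
Summing over the $K'$ changes, the data laws under any two hypotheses are within total variation $2/K'$.

**Step 4: the hypotheses are far apart.** For $b\in\mathbb R^K$, let $b^\downarrow(t)$ be the $\lceil t\rceil$th largest absolute entry of $b$. Then $\mathcal L$ is the $L_2$ distance between these functions. The windows $\mathcal W_j=(\epsilon^{2j+2}K',\epsilon^{2j}K']$ are disjoint.

If $\zeta\sim\mu_j$, the decreasing rearrangement of $\sqrt3|\zeta\vartheta|$ is $t\mapsto\sqrt3\,\epsilon^{-j}(1-\epsilon^{-2j}t)_+$. Its $L_2$ norm on $(\epsilon^{2j+2},\epsilon^{2j}]$ is $(1-\epsilon^2)^{3/2}\ge1-\epsilon$.

Couple $\pi_j$ optimally with $\mu_j$ and apply the law of large numbers, using the bounded fourth moments. Under hypothesis $j$, the norm of $h_{d+1}^\downarrow$ on $\mathcal W_j$ is then at least $1-2\epsilon-o_p(1)$. The rearrangement of $\beta$ dominates that of its last block. So with probability tending to one,
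$$\|\beta^\downarrow\|_{L_2(\mathcal W_j)}\ge(1-3\epsilon)R'E'.$$

Given an estimator $\tilde\beta$, let $\mathcal A_j$ be the event that $\|\tilde\beta\|>2R$ or $\|\tilde\beta^\downarrow\|_{L_2(\mathcal W_j)}\le\epsilon R$. For any outcome, at most $4/\epsilon^2\le J/2$ of these events fail. Hence some $\mathcal A_j$ has probability at least $1/2$ under hypothesis 1. By Step 3, it has probability at least $1/2-o(1)$ under hypothesis $j$.

Under that hypothesis, $\mathcal L(\tilde\beta,\beta)\ge(1-3\epsilon)R'E'-\epsilon R$ with probability at least $1/2-o(1)$. Let $\epsilon\to0$ and $R'E'\to RE_d$. ∎

### D.3 The lemma used in Section D.2

We work in the reduced model of Step 3, with the prior conditioned on $\mathcal E$. Superscript $0$ denotes the true parameter. Superscripts $1,2,3$ denote independent draws from the posterior given $\mathbf M$. The four parameters are conditionally i.i.d. given $\mathbf M$.

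**Lemma 8.** *Let $O_F=\langle F^0,F^1\rangle/n$. For every even $r\ge2$,*
$$\|O_F\|_{L_r}\le C\big(\gamma^{-d}+r/\sqrt n\big).$$

*Proof.* On $\mathcal E$, we have $\Sigma^{-1}=I-HBH^\top$, where $B=\Theta-\Theta H^\top\Sigma^{-1}H\Theta$ is bounded.

Put $\Lambda=1+\sum_{l=0}^3\|\mathbf MH^l\|_{\mathrm{Fr}}^2/n$, with the Frobenius norm. Each pair $(\mathbf M,H^l)$ has the law of $(\mathbf M,H^0)$. Chi-square moment bounds therefore give
$$\|\Lambda\|_{L_r}\le C(1+r/n),\qquad\|(\Lambda-C)_+\|_{L_r}\le Cr/\sqrt n .$$
Let $O_i=\langle h_i^0,h_i^1\rangle$ and $o_i=\|O_i\|_{L_r}$, with $o_0=1$ and $o_{d+2}=0$. Let $u_i=H^0\Theta e_i$. The blocks are disjoint, $\Theta$ is tridiagonal, and the $O_i$ are bounded. Hence, for $l\ge1$ and $1\le i\le d+1$,
$$\big\|\,\Lambda\,\|H^{l\top}u_i\|\,\big\|_{L_r}\le C\big(o_{i-1}+o_i+o_{i+1}+r/\sqrt n\big). \tag{10}$$

We next differentiate posterior averages with respect to a row $M_t$ of $\mathbf M$. For directions $a$ and $b$, write
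$$S^l_a=a^\top H^lB^lH^{l\top}M_t,\qquad S^l_{ab}=a^\top H^lB^lH^{l\top}b .$$
For a function of the draw with superscript 1, one derivative along $a$ inserts the factor $S_a^1-S_a^2$ into the average. Two derivatives, along $a$ and $b$, insert the factor
$$S^1_{ab}-S^2_{ab}+(S_a^1-S_a^2)(S_b^1+S_b^2-2S_b^3). \tag{11}$$

**Bounding $o_i$.** Given all the $\ell$'s and all other entries of $H^0$, the entry $h^0_{ik}$ is uniform on a symmetric subinterval $[-\ell',\ell']$ of $[-\ell_k^0,\ell_k^0]$. Integration by parts gives, for smooth $G$,
$$\mathbb E[h^0_{ik}G]=\mathbb E[\tau_k\,\partial G/\partial h^0_{ik}],\qquad 0\le\tau_k=\{\ell'^2-(h_{ik}^0)^2\}/2\le(\ell_k^0)^2/2 .$$
Apply this with $G$ equal to the conditional expectation of $h^1_{ik}O_i^{r-1}$ given the true parameter, and sum over $k$ in block $i$. The left sides add up to $o_i^r$.

By Hölder's inequality and the definition of $\mathcal E$, we have $\sum_k\tau_k|h_{ik}^1h_{ik}^l|\le C/K'$. Differentiating the factor $O_i^{r-1}$ thus contributes at most $Cr\,o_i^{r-2}/K'$.

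The law of $\mathbf M$ depends on $h^0_{ik}$ through $\partial\Sigma/\partial h^0_{ik}=e_ku_i^\top+u_ie_k^\top$. By the heat equation for the Gaussian density, this dependence contributes the sum over rows of the mixed derivative along $e_k$ and $u_i$. After summing over $k$, we obtain (11) with $a=\sum_k\tau_kh^1_{ik}e_k$ and $b=u_i$.

Since $\|H^{l\top}a\|\le C/K'$, the sum of (11) over the $n$ rows has absolute value at most $C\gamma^{-1}\Lambda\sum_{l=1}^3\|H^{l\top}u_i\|$. Hölder's inequality and (10) give
$$o_i^r\le\frac{Cr}{K'}\,o_i^{r-2}+\frac C\gamma\,o_i^{r-1}\Big(o_{i-1}+o_i+o_{i+1}+\frac r{\sqrt n}\Big).$$
It follows that $\bar o_i=\max_{i'\ge i}o_{i'}$ satisfies $\bar o_i\le C\bar o_{i-1}/\gamma+Cr/\sqrt n$. Since $\bar o_0\le C$,
$$\bar o_d\le C(\gamma^{-d}+r/\sqrt n). \tag{12}$$

**Bounding $O_F$.** Gaussian integration by parts in $M_t$ replaces the factor $F_t^0$ by a derivative along $u_{d+1}$. Apply this to
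$$\mathbb EO_F^r=n^{-1}\sum_t\mathbb E[F_t^0F_t^1O_F^{r-1}].$$
Each $F^l$ equals $\mathbf MH^l$ times a bounded vector. The derivative acts in three places. After averaging over $t$, the resulting terms are bounded as follows:

- on $F_t^1$, by $C|O_F|^{r-1}\|H^{1\top}u_{d+1}\|$;
- on the posterior, by $C|O_F|^{r-1}\Lambda\sum_{l=1}^2\|H^{l\top}u_{d+1}\|$;
- on $O_F^{r-1}$, by $Cr\,O_F^{r-2}\Lambda/n$.

Hölder's inequality and (10) give $\|O_F\|_{L_r}\le C(\bar o_d+r/\sqrt n)$. The lemma now follows from (12). ∎

## References

Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Ann. Statist.* 48.

Bing, X., Bunea, F. and Wegkamp, M. (2022). Inference in latent factor regression with clusterable features. *Bernoulli* 28. Numbering follows arXiv:1905.12696.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

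Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122.

El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.

Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*.

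Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
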